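# A subsampled proximal Newton-type sampler for log-concave random fields in almost-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sampler for Gaussian fields on a graph that carry an arbitrary convex potential at each vertex. On any region of $\mathbb Z^d$ with $n$ sites, $d\ge2$ and fixed boundary values, it reaches total variation error $\epsilon$ in $n^{1+\gamma}\,\mathrm{polylog}(1/\epsilon)$ operations, for every fixed $\gamma>0$. The potentials may be non-smooth, and no mass term is needed. The bound for Gibbs sampling is $\tilde O(n^{1+2/d})$, and to our knowledge an almost-linear bound free of the condition number was available only for Gaussian fields. For a class of analytic potentials that includes the Poisson and logistic likelihoods, the cost is almost linear on every weighted graph, provided the field has polylogarithmic range. Each step samples from a proximal Newton subproblem whose subsampled Hessian is again a graph Laplacian, so the subproblem can be handled recursively.

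## 1 Introduction

This paper is about drawing a sample from a density on $\mathbb R^n$ given by

$$
\pi(x)\ \propto\ \exp\Big(-\tfrac12x^\top Mx-\underbrace{\sum_{v=1}^nV_v(x_v)}_{R(x)}\Big). \tag{1}
$$

Here $M$ is a nonnegative diagonal matrix plus the Laplacian $L$ of a connected graph with $m$ edges, so that $x^\top Lx=\sum_{e=uv}w_e(x_u-x_v)^2$. The potentials $V_v$ are convex and may take the value $+\infty$. Examples include truncated Gaussian fields, interfaces above a hard wall, lattice fields with exponential or convex quartic interaction, and posteriors of spatial models for counts or binary data.

Standard samplers slow down as the correlation length grows. On a box of $\mathbb Z^d$ without a mass term, $M$ has condition number $\kappa\asymp n^{2/d}$, and the bound for the Gibbs sampler is $\tilde O(\kappa n)$. Even a method that needed only $\sqrt\kappa$ passes over the graph would cost $n^{1+1/d}$. For quadratic potentials the slowdown can be removed, by multigrid Monte Carlo (Goodman and Sokal, 1989) or by Laplacian solvers (Cheng et al., 2015). Both guarantees rely on linearity. As far as we know, it has remained open whether the slowdown can be provably removed for general convex potentials.

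We show that it can. Our starting point is the optimization method of Liu, Hsieh, Lee and Sun (2017). They keep the gradient and the non-smooth term exact, and subsample the Hessian so that the proximal Newton subproblem has the same finite-sum form as the original problem. We use this design for sampling. For every fixed $\gamma>0$, and up to logarithmic factors, we obtain two bounds.

- For arbitrary convex potentials the cost is $m^{1+\gamma}\rho^{O(1)}$, where $\rho=\max_vM_{vv}\cdot\max_v(M^{-1})_{vv}$ (Theorem 12). This parameter is $O(\log n)$ on $\mathbb Z^2$ and $O(1)$ on $\mathbb Z^d$ for $d\ge3$.
- If the potentials stay convex on a complex strip of half-width $h$ and the field has range $r$, the cost is $m^{1+\gamma}(r/h)^{O(1)}$ on every graph (Theorem 10).

Section 2 describes the sampler and Section 3 reviews earlier work. Section 4 contains the analysis and Section 5 gives examples. Supporting proofs are in the appendices.

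## 2 Subsampled proximal Newton-type samplers

For a potential $V$ and a weight $w>0$, define the *message*

$$
\mathcal M_wV(t)=-\log\int\exp\big(-V(s)-\tfrac w2(s-t)^2\big)\,ds .
$$

This is the potential that a leaf induces on its parent when the leaf is integrated out. The sampler uses Laplacians $L=L_0,L_1,\dots,L_J$ on shrinking vertex sets, the last being a single vertex. Each $L_i$ with $i<J$ has a model Hessian $B_i$. It is the Laplacian of a rooted forest together with a *core* graph on the roots, and the core has Laplacian $L_{i+1}$.

> **Algorithm 1.** $\mathrm{Sample}(i,(P_v))$, with target $\propto\exp(-\frac12x^\top L_ix-\sum_vP_v(x_v))$
>
> 1. If $i=J$, return a draw from the one-dimensional target.
> 2. Set $x=0$, and repeat steps 3–7 a total of $T$ times.
> 3. Draw $\zeta\sim N(0,B_i-L_i)$ and set $y=(B_i-L_i)x-\zeta$.
> 4. Set $Q_v(s)=P_v(s)-y_vs$ for every $v$.
> 5. From leaves to roots, add $\mathcal M_wQ_v$ to the potential $Q$ of the parent of $v$. Here $w$ is the weight of their edge in $B_i$.
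> 6. Draw the root coordinates by $\mathrm{Sample}(i+1,(Q_v)_{v\text{ a root}})$.
> 7. From roots to leaves, draw $x_v$ with density $\propto\exp(-Q_v(s)-\frac w2(s-x_{\mathrm{parent}(v)})^2)$.
> 8. Return $x$.

Absorb the diagonal part of $M$ into $R$. At the top level, steps 3–7 draw the next iterate from the density proportional to $\exp(-f_t^{\rm sub})$, where

$$
f_t^{\rm sub}(x)=(Lx_t+\zeta)^\top(x-x_t)+\tfrac12(x-x_t)^\top B(x-x_t)+R(x). \tag{2}
$$

Apart from $\zeta$, this is the proximal Newton subproblem. Four features of the method matter.

1. The noise $\zeta$ compensates exactly for the error in the Hessian, so there is no accept–reject step. If $2L\preceq B\preceq\kappa L$, the chain mixes in $\tilde O(\kappa)$ steps in any dimension.
2. The subproblem is an instance of (1), and it remains one after the forest is integrated out. A core that is smaller by a factor of about $k$ costs $\kappa=O(k)$. All levels therefore do about the same amount of work.
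3. A potential deep in the recursion summarizes up to $n$ vertices, and we must represent it accurately with far fewer than $n$ numbers. This is the main difficulty. We prove that messages inherit analyticity on a strip *with no loss of width*, so polynomials of low degree suffice at every depth.
4. Non-smooth potentials need one additional outer loop. Its model Hessian moves each potential onto a leaf, and integrating out the leaf smooths the potential.

## 3 Related work

Earlier samplers for (1) either treat it as a generic log-concave density or use the structure of its quadratic part.

### 3.1 Local and first-order samplers

The Gibbs sampler needs $\tilde O(\kappa n)$ coordinate updates (Ascolani et al., 2024). For smooth targets, $\tilde O(\kappa\sqrt n)$ gradients suffice at high accuracy (Fan et al., 2023; Altschuler and Chewi, 2024). A black-box gradient method cannot avoid the condition number, since even Gaussians require $\tilde\Omega(\min\{\sqrt\kappa,n\})$ queries (Chewi et al., 2023). Preconditioning by $M$ leaves the curvature of $R$ relative to $M$, which may be unbounded. Samplers for general log-concave densities use polynomially many evaluations of the density (Kook and Vempala, 2025), each of which is a pass over the graph.

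### 3.2 Newton-type and multilevel methods

The closest sampling guarantees are the Gaussian ones of Goodman and Sokal (1989), Cheng et al. (2015) and Kazashi et al. (2024). Multigrid Monte Carlo freezes the fine variables during a coarse move, whereas we integrate them out. The closest optimization result is due to Chen, Peng and Wang (2021), who minimize a Laplacian quadratic under sign constraints in nearly linear time. We borrow their recursion on forests with small cores, which builds on Madry (2010) and Spielman and Teng (2014). They can compress vertex functions to constant-factor accuracy because iterative refinement corrects the error. That correction is not available in our setting.

Gaussian auxiliary variables of the kind in step 3 appear in Liu, Kosut and Willsky (2015) and Marnissi et al. (2018). Our contraction proof is a preconditioned form of the analysis of the proximal sampler (Lee et al., 2021; Chen et al., 2022). Proposition 4 combines the perturbation of a Langevin flow, in the spirit of Helffer and Sjöstrand (1994), with complex Langevin dynamics (Parisi, 1983). Proposition 5 uses duplicated variables as in Lebowitz (1974). Lemma 11 is a shift argument familiar from entropic repulsion (Bolthausen et al., 1995).

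### 3.3 Leverage score subsampling and low-stretch trees

For a spanning tree $\mathcal T$ and an edge $e$, let $\mathcal T_e$ be the tree path between the ends of $e$. Write $\|x\|_A^2=x^\top Ax$.

**Theorem 1.** *Take a connected graph with $n$ vertices, $m$ edges and weights in $[1/W,W]$. Each of the following can be computed in expected time $m\,\mathrm{polylog}(nW/p)$, for $0<p<1/2$.*

*(a) (Abraham and Neiman, 2012.) A spanning tree with $\sum_ew_e\sum_{f\in\mathcal T_e}1/w_f=O(m\log^2 n)$.*

*(b) (Spielman and Srivastava, 2011.) A reweighted leverage score sample of $O(n\log(n/p))$ edges whose Laplacian satisfies $L\preceq L'\preceq2L$ with probability $1-p$. Its weights and their inverses are at most $(nW/p)^{O(1)}$.*

*(c) (Spielman and Teng, 2014.) Given $b\perp\mathbf 1$, a vector $z$ with $\|z-L^+b\|_L\le p\|L^+b\|_L$.*

### 3.4 Chebyshev interpolation

**Theorem 2** (Trefethen, 2013, Theorems 8.2 and 15.2). *Let $r\ge1$ and $N\ge2$. Let $f$ be holomorphic and bounded by $A$ on $\{|\mathrm{Re}\,z|\le r+1,\ |\mathrm{Im}\,z|\le\frac12\}$. Its degree-$N$ Chebyshev interpolant on $[-r,r]$ has error at most $8rAe^{-N/(4r)}$. Errors in the interpolated values are amplified by a factor of at most $N$.*

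## 4 Convergence analysis

We charge unit cost for real arithmetic, comparisons, elementary functions, and standard Gaussian or uniform draws.

### 4.1 Preliminaries on strip-convex functions

**Definition 3.** The class $\mathcal C_h$ consists of the functions $V$ that are holomorphic on $S_h=\{|\mathrm{Im}\,z|<h\}$, real on $\mathbb R$, and satisfy $\mathrm{Re}\,V''\ge0$ on $S_h$.

This class is a convex cone containing all linear functions and convex quadratics. The functions $e^{\pm z}$ belong to $\mathcal C_{\pi/2}$. So do the functions $\log(1+e^{\pm z})$, whose second derivative is $1/(2+2\cosh z)$. The next proposition is what keeps the messages simple.

**Proposition 4.** *(a) If $V\in\mathcal C_h$ and $w>0$, then $\mathcal M_wV\in\mathcal C_h$ and $|(\mathcal M_wV)''|\le2w$ on $S_h$.*

*(b) If $V\in\mathcal C_1$, then $|V''(z)|\le6V''(0)e^{\pi|\mathrm{Re}\,z|/2}$ for $|\mathrm{Im}\,z|\le\frac12$.*

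An arbitrary convex potential nearly enters the class after one message.

**Proposition 5.** *Let $V$ be closed and convex, with a domain of positive length. Let $w>0$, $0<\delta\le1$ and $h=1/(4\sqrt{w\log(16/\delta)})$. Then $\mathcal M_wV+\frac12\delta wz^2\in\mathcal C_h$, and $|(\mathcal M_wV)''|\le2w$ on $S_h$.*

### 4.2 Outer loop analysis

**Theorem 6.** *Let $\pi\propto\exp(-\frac12x^\top Hx-R(x))$ be a probability density, with $H\succeq0$ and $R$ closed and convex. Suppose $2H\preceq B\preceq\kappa H$. Consider the chain that draws $y\sim N((B-H)x_t,\,B-H)$ and then draws $x_{t+1}$ from*

$$
\pi_y(x)\propto\exp\big(-\tfrac12x^\top Bx+y^\top x-R(x)\big).
$$

*This chain preserves $\pi$, and from $x_0=0$ it satisfies*

$$
\mathrm{TV}(\mathrm{law}(x_{t+1}),\pi)\le\tfrac12(1-1/\kappa)^t\big(\mathbb E_\pi\|X\|_B^2\big)^{1/2}.
$$

The noise is cheap when $H$ and $B$ are Laplacians. Write $B=A^\top A$, where $A$ is the weighted incidence matrix, and let $\Theta=AB^+HB^+A^\top$. Then $0\preceq\Theta\preceq\frac12I$. For a standard Gaussian vector $\xi$,

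$$
\zeta=A^\top(I-\Theta)^{1/2}\xi \tag{3}
$$

has covariance $B-H$. The binomial series and Theorem 1(c) evaluate (3) to error $p\|A\|\|\xi\|$ with $O(\log(1/p))$ Laplacian solves.

**Lemma 7.** *Given $k\ge1$ and a graph as in Theorem 1, one can find a Laplacian $B$ in the same time bound such that $2L\preceq B\preceq1044kL$ with probability $1-p$. The graph of $B$ is a rooted spanning forest of depth at most $3k$, together with a core on the roots. The core has $O(mk^{-1}\log^3(n/p))$ edges.*

### 4.3 Inner loop analysis

All one-dimensional computations reduce to the following fact.

**Lemma 8.** *Let $q$ be a polynomial of degree at most $N$ with $|q|\le A$ on a bounded interval $I$, where $A\ge2$. In $\mathrm{poly}(N,\log(A/\delta))$ operations, one can compute $\log\int_Ie^{-q}$ to error $\delta$ and sample from the density $\propto e^{-q}\mathbf 1_I$ to total variation error $\delta$.*

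We first treat analytic potentials. From now on $0<\epsilon<1/2$, $m,U\ge2$ and $\Lambda=\log(mU/\epsilon)$.

**Assumption A.** In (1), $M=L$ and every $V_v\in\mathcal C_h$. We are given $c\in\mathbb R^n$ and $r\ge h$ with $\pi(\|x-c\|_\infty>r)\le\epsilon/4$. The numbers $w_e^{\pm1}$, $h^{\pm1}$, $r$, $|c_v|$, $|V_v'(c_v)|$ and $V_v''(c_v)$ are at most $U$. For real $t$, the value $V_v(t)$ can be computed to error $\delta$ in time polynomial in $\log(U/\delta)$ and $|t-c_v|/h$.

The substitution $x=c+hz$ reduces this to $c=0$ and $h=1$. It replaces $r$ by $r/h$, adds linear terms to the potentials, and changes $\Lambda$ by a constant factor. We then add to every potential the soft wall

$$
\omega(t)=e^{t-a}+e^{-t-a}\in\mathcal C_1,\qquad a=r+\log(8n/\epsilon).
$$

Call the resulting density $\pi^\omega$. Multiplying a density by a function $g$ with values in $[0,1]$ and renormalizing moves it by at most $1-\mathbb Eg$ in total variation. Since $\sum_v\omega(x_v)\le\epsilon/4$ on $[-r,r]^n$,

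$$
\mathrm{TV}(\pi,\pi^\omega)\le\epsilon/2. \tag{4}
$$

Fix $\gamma_0\in(0,1)$, and let $k=\lceil K_0\Lambda^3m^{\gamma_0}\rceil$ for a large constant $K_0=K_0(\gamma_0)$. Apply Lemma 7 repeatedly, each time to the previous core. This hierarchy does not depend on the potentials, so it is built once. If $m_i$ is the number of edges of $L_i$, then

$$
m_{i+1}\le m_i/m^{\gamma_0},\qquad J\le1+1/\gamma_0 . \tag{5}
$$

We choose $p$ so that all the spectral bounds hold together with probability $1-\epsilon/4$.

**Lemma 9.** *Suppose these spectral bounds hold. Algorithm 1 can be implemented with $T=O_{\gamma_0}(k\Lambda)$ so that $\mathrm{Sample}(0,(V_v+\omega))$ is within total variation $\epsilon/4$ of $\pi^\omega$. Apart from its recursive call, one iteration at level $i$ has expected cost $O_{\gamma_0}(m_i(kr\Lambda)^{O(1)})$. The same bound covers the setup, with $m_i$ replaced by $m$, and a call at level $J$, with $m_i$ replaced by $1$.*

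**Theorem 10.** *Under Assumption A, for every fixed $\gamma\in(0,1)$, one can sample within total variation $\epsilon$ of $\pi$ in expected time*

$$
O_\gamma\big(m^{1+\gamma}(r/h)^{O(1)}\Lambda^{O(1/\gamma)}\big).
$$

*Proof.* The error bound follows from (4), Lemma 9 and the failure probability of the hierarchy. We abort, returning $0$, if a number leaves the ranges established in Appendix F, so a failed hierarchy costs no extra time.

Level $i<J$ performs $T^{i+1}$ iterations in total. Since $T=O_{\gamma_0}(m^{\gamma_0}\Lambda^4)$, (5) gives $T^im_i=O_{\gamma_0}(m\Lambda^{4i})$. Each call at level $J$ is charged to the iteration that makes it. The total is

$$
O_{\gamma_0}\big(m\,\Lambda^{4J}\,T\,(k\Lambda r/h)^{O(1)}\big)=O_{\gamma_0}\big(m^{1+O(\gamma_0)}(r/h)^{O(1)}\Lambda^{O(1/\gamma_0)}\big).
$$

Take $\gamma_0$ to be a small absolute multiple of $\gamma$. ∎

### 4.4 Non-smooth potentials

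**Assumption B.** In (1), $M\succ0$, and each $V_v$ is closed and convex with a domain of positive length. We know a number $\sigma^2\ge\max_v(M^{-1})_{vv}$, and we set $\Delta=\max_vM_{vv}$ and $\rho=\sigma^2\Delta$. The numbers $w_e^{\pm1}$, $\Delta^{\pm1}$, $\sigma^{\pm1}$ and $\|x^*\|_\infty$ are at most $U$, where $x^*$ is the unknown mode of $\pi$.

Each potential is accessed through the functions $\exp(-\beta V_v(t)-b_2t^2-b_1t)$ on bounded intervals, with $\beta,b_2>0$. We can compute the logarithm of the integral of such a function to error $\delta$, and sample from it to total variation error $\delta$. The time is polylogarithmic in $1/\delta$, $U$, $\beta^{\pm1}$, $b_2^{\pm1}$, $|b_1|$ and the size of the endpoints.

Lemma 8 provides this access for piecewise polynomial potentials with a bounded number of pieces, bounded degree, and coefficients and breakpoints of size at most $U$. Hard walls are allowed.

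**Lemma 11.** *Under Assumption B, for $0<p<1$,*

$$
\pi\Big(\|x-x^*\|_\infty>2\sigma\sqrt{2\log(4n/p)}\Big)\le p .
$$

**Theorem 12.** *Under Assumption B, for every fixed $\gamma\in(0,1)$, one can sample within total variation $\epsilon$ of $\pi$ in expected time*

$$
O_\gamma\big(m^{1+\gamma}\rho^{O(1)}\Lambda^{O(1/\gamma)}\big).
$$

*Proof.* Each approximation below is made with error $p=e^{-C\Lambda}$, for a large absolute constant $C$. There are $O(n\log^2(1/p))$ of them, so their errors sum to at most $\epsilon$.

*Step 1: bounded coordinates.* Suppose first that $M=L$ has weighted degrees at most $1$, and that every domain lies in $[-r,r]$, with $1\le r\le e^{O(\Lambda)}$. Adjoin $u=x+N(0,I)$. The pair $(x,u)$ has a density of the form in Theorem 6. Its quadratic form $H$, and the model that we choose, are

$$
H(x,u)=x^\top Lx+\|x-u\|^2,\qquad B(x,u)=10\big(u^\top Lu+\|x-u\|^2\big).
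$$

Since $\|L\|\le2$, we have $x^\top Lx\le2u^\top Lu+4\|x-u\|^2$, and likewise with $x$ and $u$ exchanged. Hence $2H\preceq B\preceq50H$. Also $\mathbb EH\le2nr^2+n$. By Theorem 6, $O(\log(1/p))$ steps suffice.

Each step must sample from a density

$$
\propto\ \exp\big(-5u^\top Lu-5\|x-u\|^2+y^\top x+y'^\top u-R(x)\big). \tag{6}
$$

The $u$-marginal of (6) has Laplacian $10L$ and potentials $\mathcal M_{10}(V_v-y_v\,\cdot)(t)-y'_vt$. Given $x$, the vector $u$ is Gaussian with covariance at most $I/10$ and mean

$$
(L+I)^{-1}x+c,\qquad c=(L+I)^{-1}y'/10 .
$$

The matrix $(L+I)^{-1}$ is stochastic. Thus $\|u-c\|_\infty\le r+O(\sqrt\Lambda)$, except with probability $p/8$. We compute $c$ to within $1$ in each coordinate by Richardson iteration, since $I\preceq L+I\preceq3I$.

Add $5\delta(t-c_v)^2$ to each potential. For a sufficiently small $\delta=e^{-O(\Lambda)}$, this changes the marginal by at most $p/8$. By Proposition 5, the new potentials lie in $\mathcal C_h$ with $1/h=O(\sqrt\Lambda)$. Theorem 10 now samples $u$, and Assumption B samples the coordinates of $x$, which are independent given $u$.

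It remains to check the magnitudes in Assumption A. Abort if $u$ leaves the box above or if $\|\zeta\|_\infty$ exceeds $O(\sqrt\Lambda)$. One step then multiplies $\|(x,u)\|_\infty$ by at most a constant and adds $O(r+\sqrt\Lambda)$. All iterates and linear terms therefore stay below $e^{O(\Lambda)}$. At $c_v$, a message has slope at most $10(|c_v|+r)$ in absolute value and curvature at most $20$.

Finally, the first moments of (6) are $e^{O(\Lambda)}$. By (10) in Appendix F, it suffices to evaluate (3) to error $e^{-O(\Lambda)}$. Step 1 therefore costs $O_\gamma(m^{1+\gamma}r^{O(1)}\Lambda^{O(1/\gamma)})$.

*Step 2: locating the field.* The density $\pi_\beta\propto\pi^\beta$ also has mode $x^*$. By Lemma 11, all but $p$ of its mass lies within sup-norm distance

$$
r_\beta=2\sigma\sqrt{2\log(4n/p)/\beta}
$$

of $x^*$. Run through $\beta=4^{-j},4^{-j+1},\dots,1$, where $j=O(\Lambda)$ is chosen so that the first radius is at least $U$. We maintain a center within $2r_\beta$ of $x^*$, initially $0$.

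At each stage, restrict $\pi_\beta$ to the box of radius $3r_\beta$ about the center. This changes it by at most $p$. Translate the center to the origin, scale by $\sqrt{\beta\Delta}$, and absorb the diagonal and linear terms into the potentials. The result is an instance of Step 1 with $r=O(\sqrt{\rho\Lambda})$.

Unless one of the approximations fails, the sample lies within $r_\beta=2r_{4\beta}$ of $x^*$, so it serves as the next center. The sample at $\beta=1$ is the output. ∎

## 5 Examples

**Corollary 13.** *Fix $d\ge2$ and $\gamma\in(0,1)$. Consider the nearest-neighbor Gaussian field on a connected $n$-site region of $\mathbb Z^d$, with fixed boundary values and any coupling strength. Add convex site potentials, with magnitudes and access as in Assumption B. The resulting field can be sampled within total variation $\epsilon$ in expected time $O_{d,\gamma}(n^{1+\gamma}\log^{O(1/\gamma)}(U/\epsilon))$.*

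*Proof.* Boundary values contribute only linear terms. The product $M_{vv}(M^{-1})_{vv}$ is the expected number of visits to $v$ by a simple random walk that starts at $v$ and is killed on leaving the region. It is $O(1)$ for $d\ge3$. It is $O(\log n)$ for $d=2$, because the region lies in a ball of radius $n$ about $v$ (Lawler and Limic, 2010, Chapter 4). Apply Theorem 12 with $\gamma/2$. ∎

This covers hard walls at arbitrary heights, censored observations, absolute-value likelihoods and convex quartic interactions. Different sites may have different potentials.

**Corollary 14.** *Take any connected graph and potentials in $\mathcal C_1$. Suppose $\mathrm{sign}(t)V_v'(t)\ge\frac12$ whenever $|t|\ge r_*$. Then the box condition in Assumption A holds with $c=0$ and $r=r_*+4\log(1+8n/\epsilon)$.*

*Proof.* Let $g(t)=(e^{(t-r_*)/4}-1)_+$. Since $g$ is nondecreasing, $\sum_vg(x_v)(Lx)_v\ge0$. Integration by parts gives

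$$
\tfrac12\sum_v\mathbb Eg(X_v)\le\sum_v\mathbb E\,g(X_v)V_v'(X_v)\le\sum_v\mathbb Eg'(X_v)\le\tfrac14\sum_v\big(\mathbb Eg(X_v)+1\big).
$$

Thus $\sum_v\mathbb Eg(X_v)\le n$, and Markov's inequality gives $\pi(\max_vx_v>r)\le\epsilon/8$. The lower tail is symmetric. ∎

For example, $r_*=O(\log U)$ for the Poisson potentials $a_ve^t-y_vt$ with counts $1\le y_v\le U$, and for the sinh-Gordon potentials $a_v\cosh t$, when $a_v\in[1/U,U]$. For these models Theorem 10 gives almost-linear time on every weighted graph.

## 6 Summary and discussion

A proximal Newton step becomes an exact sampling step once its gradient is perturbed by Gaussian noise whose covariance is the Hessian error. When the subsampled Hessian is again a Laplacian, the step can be applied recursively, and the closure of $\mathcal C_h$ under messages keeps the recursion cheap. This removes critical slowing down for convex site potentials on $\mathbb Z^d$, $d\ge2$, up to a factor $n^\gamma$.

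We do not obtain almost-linear time for non-smooth potentials on graphs where $\rho$ is polynomially large, such as long paths. Non-convex potentials are also outside the analysis. The guarantees are asymptotic: the polylogarithmic factors are large, and we have run no experiments.

## Appendix A. Proof of Proposition 4

(a) For real $t$, let $\mu(t)$ be the mean of the density $\propto\exp(-V(s)-\frac w2(s-t)^2)$. Then

$$
(\mathcal M_wV)'(t)=w(t-\mu(t)).
$$

It suffices to extend $\mu$ holomorphically to $S_h$ with $|\mu'|\le1$. The function $w(1-\mu')$ then has nonnegative real part and modulus at most $2w$.

Integrating $\mathrm{Re}\,V''\ge0$ along segments gives, for $z,z'\in S_h$,

$$
\mathrm{Im}\,V'(z)\cdot\mathrm{Im}\,z\ge0,\qquad \mathrm{Re}\big[(V'(z)-V'(z'))\overline{(z-z')}\big]\ge0. \tag{7}
$$

Let $b_\tau$ be a real Brownian motion, shared by all $t\in S_h$, and consider

$$
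dX_\tau(t)=-\big[V'(X_\tau(t))+w(X_\tau(t)-t)\big]d\tau+\sqrt2\,db_\tau,\qquad X_0(t)=0 .
$$

After subtracting $\sqrt2\,b_\tau$, this is an ordinary differential equation that is holomorphic in the state and in $t$. For real $t$ it is the Langevin diffusion of a strongly convex potential. In that case it exists for all time, and $\mathbb EX_\tau(t)\to\mu(t)$.

For complex $t$, the imaginary part $Y$ of $X_\tau(t)$ satisfies

$$
\dot Y=-\mathrm{Im}\,V'(X_\tau(t))-w(Y-\mathrm{Im}\,t).
$$

By the first inequality in (7), $|Y|\le|\mathrm{Im}\,t|$ throughout. By the second, the difference $Z=X_\tau(t)-X_\tau(t')$ satisfies

$$
\tfrac12\tfrac{d}{d\tau}|Z|^2\le-w|Z|^2+w|t-t'||Z|,
$$

so $|Z|\le|t-t'|$. Taking $t'=0$ shows that on bounded time intervals the solution stays in a compact subset of $S_h$. It therefore exists for all time and is holomorphic in $t$.

The functions $t\mapsto\mathbb EX_\tau(t)$ are thus holomorphic and $1$-Lipschitz on $S_h$, and they converge on $\mathbb R$. By Vitali's theorem they converge on $S_h$ to a holomorphic $1$-Lipschitz extension of $\mu$.

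(b) The map $\phi(z)=\tanh(\pi z/4)$ takes $S_1$ conformally onto the unit disc and fixes $0$. The growth bound for holomorphic functions with nonnegative real part gives

$$
|V''(z)|\le V''(0)\frac{1+|\phi(z)|}{1-|\phi(z)|}\le\frac{4V''(0)}{1-|\phi(z)|^2}.
$$

For $z=x+iy$,

$$
1-|\phi(z)|^2=\frac{2\cos(\pi y/2)}{\cosh(\pi x/2)+\cos(\pi y/2)} .
$$

The claim follows because $\cos(\pi y/2)\ge1/\sqrt2$ when $|y|\le\frac12$. ∎

## Appendix B. Proof of Proposition 5

By scaling, assume $w=1$. The function $Z(t)=\int\exp(-V(s)-s^2/2+ts)\,ds$ is entire, and $W=\mathcal M_1V$ equals $t^2/2-\log Z(t)$ on $\mathbb R$. For real $t$, let $X,X'$ be independent with density proportional to this integrand. Put $S=X+X'$.

Given $S=s$, the difference $X-X'$ has density at $q$ proportional to

$$
\exp\big(-q^2/4-V(\tfrac{s+q}2)-V(\tfrac{s-q}2)\big).
$$

This density is even, is $\frac12$-strongly log-concave, and does not depend on $t$. By the Brascamp–Lieb inequality,

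$$
g(s)=1-\tfrac12\mathbb E[(X-X')^2\mid S=s]\in[0,1].
$$

Writing $Z^2$ and $ZZ''-Z'^2$ as double integrals gives, for real $\theta$,

$$
W''(t+i\theta)=\frac{\mathbb E\,g(S)e^{i\theta(S-\mathbb ES)}}{\mathbb E\,e^{i\theta(S-\mathbb ES)}}=:\frac{\mathcal N}{\mathcal D}.
$$

Here $\mathcal D$ vanishes exactly when $Z(t+i\theta)$ does.

Let $\ell=2\sqrt{\log(16/\delta)}$. By Gaussian concentration for strongly log-concave laws, the event $|S-\mathbb ES|>\ell$ has probability at most $2e^{-\ell^2/4}=\delta/8$. Let $\mathcal N_0$ and $\mathcal D_0$ be the two expectations restricted to the complement of this event.

For $|\theta|<h$ we have $|\theta|\ell<\frac12<\pi/6$. Both $\mathcal N_0$ and $\mathcal D_0$ therefore lie in the sector $|\arg z|\le\pi/6$, and $\mathrm{Re}(\mathcal N_0\overline{\mathcal D_0})\ge0$. Moreover,

$$
|\mathcal N\overline{\mathcal D}-\mathcal N_0\overline{\mathcal D_0}|\le\delta/4,\qquad |\mathcal D|\ge\tfrac78\cos\tfrac\pi6-\tfrac18\ge\tfrac12 .
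$$

So $Z$ has no zeros in $S_h$, and $W$ extends to $S_h$ with $|W''|\le2$ and $\mathrm{Re}\,W''\ge-\delta$. ∎

## Appendix C. Proof of Theorem 6

Let $\Sigma=B-H$. Since $B/2\preceq\Sigma\preceq(1-1/\kappa)B$, the matrices $\Sigma$ and $B$ have the same range. If $x\sim\pi$, the joint density of $x$ and $y\in\mathrm{range}(B)$ is proportional to

$$
\exp\big(-\tfrac12x^\top Bx+y^\top x-R(x)-\tfrac12y^\top\Sigma^+y\big).
$$

Thus $\pi_y$ is the conditional law of $x$ given $y$, and the chain preserves $\pi$.

We claim that for $y,y'\in\mathrm{range}(B)$, the laws $\pi_y$ and $\pi_{y'}$ have a coupling with

$$
\mathbb E\|X-X'\|_B^2\le\|y-y'\|_{B^+}^2. \tag{8}
$$

If $B\succ0$, both laws are $1$-strongly log-concave for $\|\cdot\|_B$. The transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000) then give

$$
W_{2,B}^2(\pi_y,\pi_{y'})\le2\,\mathrm{KL}(\pi_y\|\pi_{y'})\le\|y-y'\|_{B^{-1}}^2 .
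$$

For singular $B$, apply this to $B+\eta I$ and take a weak limit of the couplings as $\eta\downarrow0$.

Run a second chain $x_t'$ from $\pi$ with the same Gaussian noise, coupled by (8). Then $y-y'=\Sigma(x_t-x_t')$, and

$$
\|\Sigma(x_t-x'_t)\|_{B^+}\le(1-1/\kappa)\|x_t-x'_t\|_B .
$$

Hence $\mathbb E\|x_t-x_t'\|_B^2\le(1-1/\kappa)^{2t}\,\mathbb E_\pi\|X\|_B^2$. In the last step, couple $y$ and $y'$ maximally instead. By Pinsker's inequality they differ with probability at most $\frac12\|x_t-x_t'\|_\Sigma\le\frac12\|x_t-x'_t\|_B$. Taking expectations completes the proof. ∎

## Appendix D. Proof of Lemma 7

Take $\mathcal T$ from Theorem 1(a) and root it. For a tree edge $f$, define its congestion $c_f=\sum_{e:f\in\mathcal T_e}w_e$ and its load $c_f/w_f\ge1$. The total load is $S=O(m\log^2n)$.

*The forest.* Start a set $C$ with the root and both ends of every tree edge of load above $k$. Scan the other vertices from the leaves upward. Add $v$ to $C$ if the part of its component of $\mathcal T-C$ that lies in its subtree has load above $k$. These additions are charged to disjoint sets of edges. Finally, close $C$ under lowest common ancestors. If $S\le k$ then $|C|=1$. Otherwise $|C|\le2(1+3S/k)\le8S/k$.

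Each component of $\mathcal T-C$ is joined to $C$ by at most two edges. Call the component together with these edges a *piece*. A piece has load at most $3k$, and hence at most $3k$ edges.

If a piece touches two vertices of $C$, let $\Pi$ be the path between them, and delete an edge $f^*$ of least congestion on $\Pi$. Also delete all tree edges with both ends in $C$. What remains is a forest $F$ of depth at most $3k$, with one vertex of $C$ in each tree. Write $\bar u$ for the root of $u$.

*The routing bound.* Define

$$
A(x)=\sum_{e=uv:\,\bar u\ne\bar v}w_e\big[(x_u-x_{\bar u})^2+(x_v-x_{\bar v})^2\big]+\sum_{e=uv:\,\bar u=\bar v}w_e(x_u-x_v)^2 .
$$

In the second sum, split any path that passes through the root at that root, losing a factor $2$. Each edge $e$ then contributes at most two squared differences, each with coefficient at most $2w_e$. Each difference is taken across a path of $F$ inside a single piece.

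Such a path is contained in $\mathcal T_e$, with one exception: it runs from $u$ to $\bar u$, and $\mathcal T_e$ leaves the tree of $u$ without visiting $\bar u$. In that case $\mathcal T_e$ uses the edge $f^*$ of the piece of $u$, and the path lies in $\mathcal T_e\cup\Pi$.

Define the resistance of a path as $\sum1/w_f$ over its edges. Within one piece, the sum of coefficient times resistance is at most

$$
4\Big(\sum_{f\in\text{piece}}\frac{c_f}{w_f}+c_{f^*}\sum_{f\in\Pi}\frac1{w_f}\Big)\le4(3k+3k).
$$

The pieces are edge-disjoint, so Cauchy–Schwarz gives $A(x)\le24k\,x^\top L_Fx$.

*The core.* Let $L_C$ be the Laplacian with an edge $\bar u\bar v$ of weight $w_e$ for each $e=uv$ with $\bar u\ne\bar v$. Splitting each difference into three terms gives

$$
L\preceq3L_C+72kL_F,\qquad L_C\preceq3L+72kL_F .
$$

Subsample the core by Theorem 1(b), so that $L_C\preceq L'\preceq2L_C$, and set $B=6L'+144kL_F$. Since $L_F\preceq L$,

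$$
2L\preceq B\preceq(36+1008k)L\preceq1044kL .
$$

The core has no edges if $|C|=1$, and $O(|C|\log(n/p))$ edges otherwise. ∎

## Appendix E. Proof of Lemma 8

Rescale $I$ to $[0,1]$. Markov's inequality for polynomials gives $|q'|\le2N^2A$. Take a uniform grid with $G=\lceil20N^2A/\delta\rceil$ cells, without listing it. Since $q$ varies by at most $\delta/10$ on a cell, it suffices to sum and sample the weights $e^{-q}$ at the left endpoints, and then draw uniformly from the chosen cell.

Sturm sequences and bisection locate the cells that contain roots of $q'$. This divides the grid into at most $N$ runs on which $q$ is monotone, and it gives the minimum grid value $q_0$. Let $\lambda=\log(10G/\delta)$. By bisection, discard the points with $q>q_0+\lambda$. They carry at most a $\delta/10$ fraction of the weight.

On the remaining runs, replace $e^{-(q-q_0)}$ by a Taylor polynomial of degree $O(\lambda)$ in $q-q_0$. The relative error is at most $\delta/10$. Sums of a polynomial over an arithmetic progression are given by Faulhaber's formula. This yields the total weight, and binary search on partial sums yields a sample. ∎

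## Appendix F. Proof of Lemma 9

**Parameters.** Let $\Gamma=e^{K\Lambda}$, where $K=K(\gamma_0)$ is chosen last. For a large absolute constant $K_1$, set

$$
D=3kJ,\qquad \delta=\Gamma^{-D-1},\qquad r_j=a+\log(3\Gamma)+D-j\quad(0\le j\le D),
$$

$$
N=\lceil K_1r_0(r_0+\log(1/\delta))\rceil,\qquad T=\lceil K_1k\log\Gamma\rceil .
$$

The numbers $m$, $n$, $U$, $1/\epsilon$, $D$, $r_0$, $N$ and $T^J$ are at most $e^{O(\Lambda)}K^{O(1)}$. The same holds for all edge weights in the hierarchy and their inverses. The implied constants depend on $\gamma_0$ but not on $K$. For large $K$, therefore, each of the finitely many polynomials in these numbers that occur below is at most $\Gamma$.

**Confinement.** Call a potential $P$ *tame* if $P-\omega\in\mathcal C_1$ and $|P'(0)|\le\Gamma$. Since $P-\omega$ is convex and $\omega'(r_D)\ge3\Gamma-1$, a tame potential satisfies $\mathrm{sign}(s)P'(s)\ge\Gamma$ for $|s|\ge r_D$.

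Let $X$ have density $\propto\exp(-P(s)-\frac w2(s-t)^2)$, where $P$ is tame and $w\ge0$. Let $b\ge\max\{r_D,|t|\}$. Comparing the density with its translate gives

$$
\Pr(|X|>b+\tau)\le e^{-\Gamma\tau}\qquad(\tau\ge0). \tag{9}
$$

For $\tau=1$, the right side is at most $\delta$. For $t=0$, we obtain $|(\mathcal M_wP)'(0)|\le w(r_D+1)$.

The implementation below only produces coordinates in $[-r_0,r_0]$. We abort if the vector $\xi$ in (3) has $\|\xi\|_\infty>2\sqrt{\log\Gamma}$, which has probability at most $1/\Gamma$ per iteration. Every linear coefficient $y_v$ is then bounded by a fixed polynomial in the numbers listed above.

Any potential in Algorithm 1 is an initial potential, plus at most $J$ linear terms, plus fewer than $n$ messages. By induction, using Proposition 4(a) and the bound on message slopes, all these potentials are tame. This statement concerns the exact potentials, which we now approximate.

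**Tables.** A *table of order $j$* for $P$ is a polynomial of degree at most $N$ that is within $\Gamma^j\delta$ of $P-P(0)$ on $[-r_j,r_j]$. It is also a table of every higher order up to $D$.

Normalize the initial potentials and the messages to vanish at $0$. By Proposition 4, they are bounded by $\Gamma e^{O(r_0)}$ on the rectangle of Theorem 2 with $r=r_0$. Their interpolation errors on any $[-r_j,r_j]$ are thus at most $\delta/2$. Evaluating the initial potentials to error $\delta/(4N)$ gives tables of order $0$. Linear terms are added to tables exactly.

Suppose a child has a table of order $j$. Evaluate its message at $0$ and at the Chebyshev nodes of $[-r_{j+1},r_{j+1}]$. To do so, substitute the table for the potential, truncate the integral to $[-r_j,r_j]$, and apply Lemma 8. By (9), each value has error at most $\Gamma^j\delta+3\delta$.

After normalization and interpolation, the error is at most $9N\Gamma^j\delta$. Since $9nN+1\le\Gamma$, a parent obtains a table of order $j+1$ whenever its own table and those of its children have order at most $j$. The forests have depth at most $3k$, so no order exceeds $D$. All table errors are therefore at most $1/\Gamma$.

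In steps 1 and 7, we sample each coordinate by Lemma 8, using its table on the interval of that table. If a child has order $j$, its parent was sampled in $[-r_{j+1},r_{j+1}]$. By (9), each draw is within total variation $O(1/\Gamma)$ of the exact conditional law. The cost is $N^{O(1)}$ per vertex. Together with (3), this gives the stated running times.

**Accumulated error.** Consider any Laplacian $H$ with tame potentials $P_v$. Integration by parts gives

$$
\mathbb EX^\top HX+\sum_v\mathbb EX_vP_v'(X_v)\le n .
$$

Since $sP_v'(s)\ge|s|-r_D(\Gamma+1)$, it follows that $\mathbb EX^\top HX+\mathbb E\|X\|_1\le\Gamma^2$. By Theorem 6 and Lemma 7, $T$ exact steps from $0$ have error at most $1/\Gamma$.

Differentiating along the segment between two linear terms $y$ and $\hat y$ gives

$$
\mathrm{TV}(\pi_y,\pi_{\hat y})\le\|y-\hat y\|_\infty\sup_{z\in[y,\hat y]}\mathbb E_{\pi_z}\|X\|_1 . \tag{10}
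$$

Evaluating (3) to error $\Gamma^{-3}$ thus contributes at most $1/\Gamma$ per iteration.

Let $e_i$ be the largest error of a call at level $i$. From any state that the algorithm reaches, one implemented step is within $e_{i+1}+O(n/\Gamma)$ of the exact step. Hence

$$
e_J=O(1/\Gamma),\qquad e_i\le1/\Gamma+T\big(e_{i+1}+O(n/\Gamma)\big),
$$

and $e_0=O(JnT^J/\Gamma)\le\epsilon/4$. ∎

## Appendix G. Proof of Lemma 11

Translate $x^*$ to the origin and absorb the resulting linear terms into the potentials. By the optimality condition for $x^*$, each potential is now minimized at $0$. Normalize so that $V_v(0)=0$, and define

$$
f^\uparrow(x)=\prod_ve^{-V_v(\min\{x_v,0\})},\qquad f^\downarrow(x)=\prod_ve^{-V_v(\max\{x_v,0\})}.
$$

These functions take values in $[0,1]$. The first is coordinatewise nondecreasing and the second is nonincreasing. Moreover $\pi\propto f^\uparrow f^\downarrow\,N(0,M^{-1})$.

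Let $s=\sigma\sqrt{2\log(4n/p)}$ and $\nu\propto f^\uparrow\,N(s\mathbf 1,M^{-1})$. The off-diagonal entries of $M$ are nonpositive, so $\nu$ has a log-supermodular density. Increasing functions are therefore nonnegatively correlated under $\nu$ (Karlin and Rinott, 1980).

The ratio $d\pi/d\nu\propto f^\downarrow(x)\exp(-s\mathbf 1^\top Mx)$ is nonincreasing, because $M\mathbf 1\ge0$. Consequently $\pi(E)\le\nu(E)$ for the increasing event $E=\{\max_vx_v>2s\}$.

On the nonnegative orthant $f^\uparrow=1$, and this orthant has probability at least $1-p/4\ge\frac12$ under $N(s\mathbf 1,M^{-1})$. Thus

$$
\nu(E)\le2\,N(s\mathbf 1,M^{-1})(E)\le2ne^{-s^2/(2\sigma^2)}=p/2 .
$$

The same argument applied to $-x$ bounds the lower tail. ∎
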